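# THE LEAST CONCAVITY NEEDED IN SIMPLICIAL BRANCH AND BOUND WITH A FIXED BISECTION RULE

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $D$ be a nonempty compact convex subset of an $n$-simplex $S^1\subset\mathbb R^n$, and let $f:S^1\to\mathbb R$ be continuous. We are concerned with computing

$$f^*=\min_{x\in D}f(x).\qquad(\text{Problem P})$$

The algorithm of Horst [6] bisects simplices at the midpoint of a longest edge and replaces $f$ on each simplex by its affine interpolant. It is stated for concave $f$. However, the interpolant already underestimates $f$ if $f$ is concave parallel to the edges of the simplex (Tardella [10]; see also [9]). Rectangular partitions, as in [4], have only $n$ edge directions, whereas bisecting a simplex creates new ones. We therefore ask: in how many directions does the simplicial method need concavity, and which refining rule needs the fewest?

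We answer this for rules which, like that of [6], do not depend on $f$ or $D$ and shrink every nested sequence of simplices to a point. A rule may cut any edge at any interior point. The least number of directions is

$$q_n=\frac{3^n-1}{2}.$$

It is attained by the bisection of Maubach [8] and Traxler [11]. For $n\ge3$ this is essentially the only way to attain it. An optimal rule must always cut the midpoint of a longest edge, measured in the maximum norm of suitable coordinates, and on each branch it eventually becomes the Maubach–Traxler rule. With Euclidean length, the longest-edge rule can be optimal only if $n\le4$.

Earlier work on bisection studies particular rules. The Maubach–Traxler rule produces finitely many shapes ([2], [8], [11]) and is a longest-edge rule for a suitable norm [3, Remark 2.3]. Euclidean longest-edge bisection can degenerate ([1], [7]), and then it has infinitely many edge directions. To my knowledge, the lower bound for all bisection rules and the description of the case of equality are new.

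The next section counts directions. We then describe the algorithm and the extremal rule, and study the case of equality. The theorems are collected in the last section, together with weaker exponential bounds for other simplex-partitions.

## Refining rules and their edge directions

A *direction* is a one-dimensional subspace of $\mathbb R^n$. For a set $\Delta$ of directions, $f$ is called *$\Delta$-concave* if it is concave on every segment whose direction is in $\Delta$. We write $\operatorname{lin}G$ for the subspace parallel to a simplex $G$, and $\Delta\cap V$ for the directions of $\Delta$ lying in a subspace $V$. The set of the $q_n$ directions spanned by nonzero vectors of $\{-1,0,1\}^n$ is denoted by $Q_n$.

**Definition 1:**

A *refining rule* $\mathcal T$ is an infinite tree of $n$-simplices (*nodes*) with root $S^1$ and the following properties.

- In each node $S$ a point $m$ other than a vertex is chosen. The children of $S$ arise by substituting $m$ for one vertex at which $m$ has a positive barycentric coordinate, as in [6, Lemma 1].
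- The diameters tend to zero along every infinite branch.

If $m$ always lies on an edge, $\mathcal T$ is a *bisection rule*. The set of directions of all edges of all nodes is $\Delta(\mathcal T)$.

Let $L_S$ be the affine function agreeing with $f$ at the vertices of $S$. The "if" part of the first lemma is Tardella's observation.

**Lemma 1:**

Let $\Delta$ be a nonempty closed set of directions. The inequality $L_S\le f$ holds on every node $S$ of $\mathcal T$ for every continuous $\Delta$-concave $f$ if and only if $\Delta(\mathcal T)\subset\Delta$.

**Proof:**

Let $\Delta(\mathcal T)\subset\Delta$. A relative interior point of a face of positive dimension lies on a segment, parallel to an edge, whose endpoints belong to smaller faces. The function $f-L_S$ is concave on this segment and vanishes at the vertices of $S$. Induction on the dimension of the face gives $f-L_S\ge0$.

Conversely, suppose the direction of some edge, spanned by a unit vector $u$, is not in $\Delta$. Let $\theta<1$ be the maximum of $(u^Tw)^2$ over unit vectors $w$ with direction in $\Delta$. Then $f(x)=(u^Tx)^2-\theta|x|^2$ is $\Delta$-concave and strictly convex on that edge. Hence $L_S>f$ at the midpoint of the edge. ∎

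**Lemma 2:**

Let $G$ be a face of positive dimension of a node of $\mathcal T$. There is a refining rule on $G$, called an *induced rule*, whose nodes are faces of nodes of $\mathcal T$. It is a bisection rule if $\mathcal T$ is.

**Proof:**

If $m\notin G$, then $m$ has a positive coordinate at a vertex outside $G$. Replacing that vertex gives a child which still has the face $G$. Since diameters tend to zero, we eventually reach a node with $m\in G$. Its children subdivide $G$ at $m$, and we repeat the construction for each piece. ∎

The next lemma is the source of the base 3.

**Lemma 3:**

Let $n\ge2$, let $\mathcal T$ be a bisection rule with $\Delta(\mathcal T)$ finite, and let $F$ be a facet of a node $S$. There are an $(n-2)$-dimensional subspace $R\subset\operatorname{lin}F$ and facets $G_1,G_2,G_3$ of nodes such that

a) each $G_i$ has a facet parallel to $R$;

b) the four hyperplanes $\operatorname{lin}F$, $\operatorname{lin}G_1$, $\operatorname{lin}G_2$, $\operatorname{lin}G_3$ are distinct.

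**Proof:**

Choose coordinates $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ with $z=0$ on $F$ and $z\ge0$ on $S$. A node contained in $S$ will be called a *pyramid* if it has a facet, its *base*, in $z=0$. Each of its other facets, the *sides*, is given by an inequality

$$\nu^Ty-cz\ge\gamma,\qquad|\nu|=1,$$

valid on the pyramid. Call $(\nu,c)$ the *type* of the side. Only finitely many types occur, because the facet hyperplanes are spanned by edge directions.

The *reserve* of a side of type $(\nu,c)$ is the number of occurring types $(\nu,c')$ with $c'>c$. The reserve of a pyramid is the sum of the reserves of its sides. A pyramid with apex $p$ can be bisected in two ways.

(i) An edge $ap$ is cut at $m$. The child with apex $m$ is a pyramid over the same base. Its sides through $a$ keep their types. The side opposite $a$ keeps $\nu$ and $\gamma$, while $c$ becomes $(\nu^Ty(m)-\gamma)/z(m)>c$. This child therefore has smaller reserve.

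(ii) An edge of the base is cut. Both children are pyramids with apex $p$. Each inherits the types of all but one of the old sides, and has the common facet of the two children as its remaining side. This facet has type $(\nu,c)$ in one child and $(-\nu,-c)$ in the other.

Suppose that in every bisection of kind (ii) the common facet has reserve zero in at least one child. Starting from $S$, follow that child in case (ii) and the child with apex $m$ in case (i). The reserve never increases, so (i) occurs only finitely often. From then on the apex stays fixed while the base stays in $z=0$. This contradicts the convergence of the diameters to zero.

Hence for some $(\nu,c)$ the types $(\nu,c)$, $(\nu,c_+)$ and $(-\nu,-c_-)$ all occur, with $c_-<c<c_+$. Take sides of these types as $G_1,G_2,G_3$, and put $R=\{z=0,\ \nu^Ty=0\}$. ∎

**Lemma 4:**

Let $\mathcal T$ be a bisection rule with $\Delta(\mathcal T)$ finite, and let $F$ be a facet of a node. At least $3^{n-1}$ directions of $\Delta(\mathcal T)$ lie outside $\operatorname{lin}F$. Moreover $|\Delta(\mathcal T)|\ge q_n$.

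**Proof:**

This is clear for $n=1$. For $n\ge2$ apply the induction hypothesis to the rules induced on $G_1,G_2,G_3$. Each $\operatorname{lin}G_i$ contains at least $3^{n-2}$ directions outside $R$. Any two of the four hyperplanes meet exactly in $R$, which proves the first assertion. The rule induced on $F$ contributes at least $q_{n-1}$ further directions, and $q_{n-1}+3^{n-1}=q_n$. ∎

## Description of the algorithm and of the standard rule

With a rule $\mathcal T$ in place of longest-edge bisection, the algorithm of [6] starts from the list $\{S^1\}$ and proceeds as follows.

**Step k** $(k=0,1,\dots)$:

k.1.: Minimize $L_S(x)$ over all listed $S$ and all $x\in D\cap S$. Let the minimum $\beta_k$ be attained at $S_k$ and $x^k$.

k.2.: Stop if $f(x^k)=\beta_k$. Otherwise replace $S_k$ by its children in $\mathcal T$.

We recall the rule of [8], [11] in geometric form and call it the *standard rule*. A *Kuhn path* in a $k$-cube consists of $k$ consecutive edges joining two opposite corners. Given an ordering $v_0,\dots,v_n$ of the vertices of $S^1$, choose affine coordinates with $v_i=e_1+\dots+e_i$, so that the vertices form a Kuhn path in the unit cube.

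A simplex is in *stage* $k$ if there is a chain of faces $C_k\subset\dots\subset C_n$ of an axis-parallel cube $C_n$, with $\dim C_j=j$, such that its vertices are those of a Kuhn path in $C_k$ together with the centres of $C_{k+1},\dots,C_n$. Thus $S^1$ is in stage $n$.

In stage $k\ge1$ the edge joining the ends of the path is cut at its midpoint, which is the centre of $C_k$. Deleting either end leaves a Kuhn path in a facet of $C_k$, so both children are in stage $k-1$. In stage $0$ the vertices form a Kuhn path in a cube of half the size, and the simplex is regarded as being in stage $n$ again.

The diameters tend to zero. Every edge joins two corners, the centres of two nested faces, or the centre of a face to one of its corners. Its direction therefore belongs to $Q_n$. By Lemma 4, the set of edge directions of the standard rule is exactly $Q_n$.

## Rules with the least number of directions

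**Definition 2:**

A bisection rule is *optimal* if $|\Delta(\mathcal T)|=q_n$. A *$k$-flat* is a subspace $\operatorname{lin}G$, where $G$ is a $k$-face of a node. An $(n-2)$-flat is a *hub* if four $(n-1)$-flats through it contain all of $\Delta(\mathcal T)$.

Throughout this section $\mathcal T$ is optimal, $n\ge3$ and $\Delta=\Delta(\mathcal T)$.

**Lemma 5:**

Every $k$-flat contains exactly $q_k$ directions of $\Delta$, and every induced rule is optimal. Every $(n-1)$-flat contains a hub.

**Proof:**

Extend a $k$-face $G$ to a chain of faces of dimensions $k,k+1,\dots,n$, and apply Lemma 4 to the induced rules. This gives at least $q_k$ directions in $\operatorname{lin}G$ and at least $3^k+\dots+3^{n-1}=q_n-q_k$ outside it. Both counts must be exact. Likewise, the $q_n$ directions found in the four hyperplanes of Lemma 3 exhaust $\Delta$. ∎

In the next two lemmata, directions are regarded as points of projective space.

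In $Q_3$, the nine lines $x_i=0$ and $x_i=\pm x_j$ have four points each. The four lines $x_1\pm x_2\pm x_3=0$ have three points each, and all other lines have at most two. The points $e_1,e_2,e_3$, called the *axes*, are the only points lying on four of the nine lines. We shall use the following fact.

(A) *If four concurrent lines cover $Q_3$, then they meet in an axis and each has four points.*

If the common point is in $Q_3$, this follows from $13=1+4\cdot3$. Otherwise the lines cover at most $4+3+2+2$ points, because two four-point lines always meet in $Q_3$, and so do two three-point lines.

**Lemma 6:**

If $n=3$, then $\Delta=Q_3$ in suitable coordinates, and all nine four-point lines are flats.

**Proof:**

The 2-flats are projective lines with four points of $\Delta$. The four belonging to one tetrahedron are not concurrent, so there are two distinct hubs $p,p'$. The line $pp'$ is one of the four flats through each of them. Send it to infinity. The other nine points lie on three lines through $p$ and on three lines through $p'$, so they form a grid $X\times Y$ with $|X|=|Y|=3$.

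Every edge lies in two triangles of its tetrahedron. Hence each of the two remaining points at infinity lies on a further flat, which contains three grid points. These two flats are the graphs of two different affine bijections $X\to Y$. It follows that $X$ and $Y$ are arithmetic progressions and that the two flats are the diagonals of the grid. This configuration is $Q_3$, and we have found all nine lines. ∎

**Lemma 7:**

If $n=4$, then $\Delta=Q_4$ in suitable coordinates.

**Proof:**

Call the 3-flats *planes*. By Lemmata 5 and 6, each plane carries a copy of $Q_3$. Each of its nine four-point lines is a flat, and hence lies in a second plane. By (A), a hub not contained in a plane meets that plane in one of its axes.

We first find two intersecting hubs. Take a plane $H$ and a hub $R\subset H$. The line $R$ contains an axis $p$ of $H$, say $e_3$. One of the lines $x_1=\pm x_2$ of $H$ differs from $R$; call it $\ell$. Its only axis is $p$. Let $H'\ne H$ be a plane through $\ell$, and let $R'$ be a hub in $H'$. Either $R'=\ell$, or $R'\cap H$ is an axis on $\ell$. In both cases $R'\ne R$ and $p\in R'$.

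The span $F$ of $R$ and $R'$ is one of the four planes through each hub, since those planes cover the points of the other hub. Send $F$ to infinity. Choose affine coordinates $(s,t,h)$ so that the other planes through $R$ are of the form $t=\text{const}$ and those through $R'$ are of the form $s=\text{const}$. Then $p$ is the vertical direction, and it is an axis of all six of these planes.

To describe such a plane, consider $Q_3$ with $e_3$ vertical and with $x_1=0$ or $x_1=x_2$ at infinity. In either case the nine finite points lie over three equally spaced abscissae $r=-1,0,1$. There are an affine function $g$, a number $\sigma>0$ and a number $\theta$, equal to 1 or 2 in the respective cases, such that

- the heights over $r=0$ are $g(0)$ and $g(0)\pm\sigma$;
- the heights over $r=\pm1$ are $g(r)$ and $g(r)\pm\theta\sigma$;
- the nonvertical points at infinity have slopes $g'$ and $g'\pm\sigma$.

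We may thus assume that $s,t\in\{-1,0,1\}$ at all 27 finite points. Parallel planes have the same points at infinity, hence the same $g'$ and $\sigma$. The middle heights therefore form an affine function of $(s,t)$, which we subtract from $h$. Both families of planes have the same $\sigma$, namely the spacing over $(0,0)$, and we scale it to 1. The heights are now $-1,0,1$ whenever $s=0$ or $t=0$.

The line $t=0$, $h=1$ has four points. It lies in a second plane, which has an equation $h=1+\alpha t$. By (A), this plane meets each of $t=\pm1$ in a four-point line. At $s=0$ we obtain $|1\pm\alpha|\le1$, so $\alpha=0$. Thus height 1 also occurs over $(\pm1,\pm1)$, and the finite points are exactly $\{-1,0,1\}^3$.

Finally, an edge parallel to $F$ lies in a triangle not parallel to $F$. Every point of $\Delta$ at infinity is therefore on a line with three grid points. Hence $\Delta\subset Q_4$, and equality follows by counting. ∎

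By Lemma 6, every 3-flat $V$ has coordinates in which $\Delta\cap V=Q_3$. They are unique up to signs, order and a common factor. Their maximum norm, which we call *the norm of $V$*, is thus determined up to a factor. These norms are compatible in the following sense.

(B) *If a three-dimensional subspace $V\subset\mathbb R^k$ contains 13 directions of $Q_k$, then they form a copy of $Q_3$, whose norm is the restriction of the maximum norm of $\mathbb R^k$.*

Indeed, choose three coordinates which are independent on $V$. They map the 27 points of $V\cap\{-1,0,1\}^k$ onto $\{-1,0,1\}^3$. Every other coordinate is a linear form in these three which takes values in $\{-1,0,1\}$ on that grid. So it is zero or, up to sign, one of the three.

**Lemma 8:**

The edges of the nodes can be given positive *lengths*, and one side of each triangular face can be *marked*, so that the following hold.

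a) On each tetrahedral face, the lengths are proportional to the norms of the edges in its flat.

b) The edge which is cut is marked in every triangle of the node containing it, and it is cut at its midpoint $m$. In either child, all edges at $m$ have half the length of the cut edge, and the other edges keep their lengths.

c) Up to translation, scaling and symmetries of $Q_3$, each tetrahedral face has vertices $w_0=(0,0,0)$, $w_1=(2,0,0)$, $w_2$, $w_3$ as in the table. The edges not listed have length 1.

| Form | $w_2$ | $w_3$ | Edges of length 2 | Marks of 012, 013, 023, 123 |
|---|---|---|---|---|
| I | $(2,2,0)$ | $(2,2,2)$ | all | 02, 03, 03, 13 |
| II | $(2,2,0)$ | $(1,1,1)$ | 01, 02, 12 | 02, 01, 02, 12 |
| III | $(1,1,0)$ | $(1,1,1)$ | 01 | 01, 01, 03, 13 |
| IV | $(1,1,-1)$ | $(1,1,1)$ | 01, 23 | 01, 01, 23, 23 |

**Proof:**

a) Define the ratio of two edges of a node by the norm of a tetrahedral face containing both. Two different such faces lie in a common 4-face, so the ratio is well defined by Lemma 7 and (B). Measure all edges against one fixed edge. This edge and any triangle have at most five vertices together. By Lemma 7 and (B) again, the lengths have the correct ratios in every triangle, and hence in every tetrahedron.

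b) Each four-point line of $Q_3$ consists of the directions of $u$, $w$, $u+w$, $u-w$, where $u,w\in\{-1,0,1\}^3$ have disjoint supports. Up to signs, scale and the exchange of $u$ and $w$, a triangle therefore has sides

$$u,\ w,\ u+w\qquad\text{or}\qquad u+w,\ u-w,\ 2u.$$

Mark the side listed last. The median to this side has the fourth direction, so it is the only segment by which the triangle can be bisected. Its norm is half that of the marked side.

A triangle of a child lies in a tetrahedral face of the parent. Its ratios may be computed there, by Lemma 7 and (B), because each tetrahedral face of the child lies in a face of the parent of dimension at most 4. Choosing the common factor for each child accordingly gives b).

c) A tetrahedron is determined, up to translation and a nonzero factor, by the directions of its four facet planes. These are among the nine planes $x_i=0$, $x_i=\pm x_j$, and any three of their normals are independent. In particular at most two are coordinate planes. Sorting by the number of coordinate planes leaves, up to signed permutations, the following sets of linear forms:

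- two: $\{x_1,\ x_3,\ x_1-x_2,\ x_2-x_3\}$;
- one: $\{x_3,\ x_1-x_2,\ x_2-x_3,\ x_1+x_3\}$ or $\{x_3,\ x_2-x_3,\ x_1\pm x_2\}$;
- none: $\{x_1\pm x_2,\ x_2\pm x_3\}$.

These give forms I to IV. ∎

## Main results

**Theorem 1**

Let $\mathcal T$ be a bisection rule in the sense of Definition 1.

a) Let $f$ be continuous and $\Delta(\mathcal T)$-concave. Then $\beta_0\le\beta_1\le\dots\le f^*$. If the algorithm stops in step $k$, then $x^k$ solves Problem P. Otherwise $\beta_k\to f^*$, and every accumulation point of $\{x^k\}$ is a solution.

b) Let $\Delta$ be a nonempty closed set of directions. If $L_S\le f$ on all nodes for all continuous $\Delta$-concave $f$, then $|\Delta|\ge(3^n-1)/2$. The standard rule attains this bound with $\Delta=Q_n$.

c) Let $n\ge3$ and let $\mathcal T$ be optimal. There are coordinates in which $\Delta(\mathcal T)=Q_n$ and every node is cut at the midpoint of an edge which is longest in the maximum norm. Every infinite branch contains a node below which $\mathcal T$ is the standard rule for some ordering of the vertices of that node.

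d) There exist an initial simplex and a choice among ties for which Euclidean longest-edge bisection is optimal if and only if $n\le4$.

**Proof:**

a) This is the usual convergence argument. By Lemma 1, $\beta_k\le f^*\le f(x^k)$. At the vertices of a child $S'$ of $S$ we have $L_{S'}=f\ge L_S$, so the $\beta_k$ do not decrease. By König's lemma, only finitely many nodes exceed any given positive diameter. Hence in an infinite run $\operatorname{diam}S_k\to0$, and uniform continuity gives $f(x^k)-\beta_k\to0$.

b) This follows from Lemmata 1 and 4 and the description of the standard rule.

c) Any two edges of a node lie in a tetrahedral face. The table shows that a node has at most two edge lengths, in the ratio $2:1$, and that the cut edge is a longest one. By Lemma 8 b), each cut removes an edge of the greater length and creates none. Every branch therefore reaches a node $K$ whose edges all have equal length. All tetrahedral faces of $K$ have form I.

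In a triangle of $K$, say that the vertex opposite the marked side lies *between* the other two. In form I this is the betweenness of the order $w_0,w_1,w_2,w_3$, and only the edge joining the two ends is marked twice. Let $a$ be an endpoint of the cut edge of $K$. Then $a$ is an end of each tetrahedron containing that edge, so it never lies between two vertices.

Put $a$ first, and let $v$ precede $w$ if $v$ lies between $a$ and $w$. On each tetrahedron containing $a$, this relation is the order of form I. It is therefore a linear order $v_0,\dots,v_n$, and each marked side joins the first and the last vertex of its triangle.

Let $\mathcal T_0$ be the standard rule on $K$ for this order. It is optimal, so Lemma 8 applies to it. By (B) its lengths are maximum norms, and on $K$ it has the same lengths and marks as $\mathcal T$. We show that a common node $S$ with the same lengths and marks for both rules has the same children, again with the same lengths and marks.

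In $\mathcal T_0$, the longest edges of $S$ are exactly those joining two vertices of its Kuhn path. Hence $S$ has no face of form IV. Two edges which are each marked in all their triangles would have to be disjoint and span such a face. So there is only one such edge, and both rules cut it at its midpoint.

For a tetrahedral face $G$ of $S$, the lengths and marks determine its form. They also determine the labels $w_i$, except for reversal in form I, the exchange $w_0\leftrightarrow w_2$ in form II, and the exchange $w_0\leftrightarrow w_1$ in form III. These relabellings come from symmetries of the cube $[0,2]^3$, which preserve $Q_3$. Both rules therefore have the same 13 directions in $\operatorname{lin}G$. Every triangle of a child lies in such a face $G$, so its mark is the same for both rules. The lengths agree by Lemma 8 b).

By induction $\mathcal T=\mathcal T_0$ below $K$. In the coordinates of $\mathcal T_0$ we obtain $\Delta(\mathcal T)\supset Q_n$, and equality follows by counting. By (B), the lengths in every node of $\mathcal T$ are proportional to maximum norms in these coordinates. This proves c).

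d) In a cube of side 1, the standard rule in stage $k$ cuts an edge of Euclidean length $\sqrt k$. The other edges between corners are shorter, and edges ending at a centre have length at most $\sqrt n/2$. For $n\le4$ the cut edge is thus a longest one, with ties when $n=4$. (The case $n\le3$ is noted in [3].)

Conversely, let $n\ge3$ and let a Euclidean longest-edge rule be optimal. By c) it is the standard rule below some node $K$. In the corresponding coordinates, Euclidean length is a norm $\|\cdot\|$ given by some inner product.

For large $j$, the simplex $K$ contains a cube $C$ of the grid $2^{-j}\mathbb Z^n$. The nodes in stage 1 of $C$ fill $C$. Different chains $C_1\subset\dots\subset C_n=C$ give simplices with disjoint interiors, so every chain occurs. Consequently, for each $i$ and each $s\in\{-1,1\}^n$, some node has cut edge $2^{-j}e_i$ and another edge $2^{-j}s/2$. Thus $4\|e_i\|^2\ge\|s\|^2$. Averaging over $s$ gives

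$$4\|e_i\|^2\ge\sum_{l=1}^n\|e_l\|^2,$$

and summing over $i$ gives $n\le4$. ∎

The restriction $n\ge3$ in c) is necessary. Cutting a scalene right triangle repeatedly along the altitude to the hypotenuse uses only $q_2=4$ directions and never cuts a midpoint.

For finite $\Delta$, the class of $\Delta$-concave functions is much larger than that of concave functions. Let $\ell$ be a linear form vanishing on no direction of $\Delta$, and let $g$ be any $C^2$ function on a neighbourhood of $S^1$. Then $g-M\ell^2$ is $\Delta$-concave on $S^1$ for large $M$, although it equals $g$ on the hyperplane $\ell=0$.

The number of directions remains exponential for two other kinds of simplex-partition.

**Theorem 2**

a) Every refining rule in the sense of Definition 1 has at least $2^{n+1}-n-2$ edge directions.

b) Consider a face-to-face triangulation of $S^1$ in which each barycentric coordinate of $S^1$ varies by less than $1/(2n)$ on each simplex. It has at least $(5/4)^{n+1}/(n+2)$ edge directions.

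**Proof:**

a) We show by induction that at least $2^n-1$ directions lie outside $\operatorname{lin}F$, for any facet $F$ of a node. Summation along a chain of faces then gives the bound. The case $n=1$ is clear.

Regard the node as a pyramid over $F$ with apex $p$. As long as $m$ lies in the base, pass to any child. Eventually $m$ has positive coordinates at $p$ and at some vertex $a$ of the base. Let $B$ be the facet of the base opposite $a$. Then $\operatorname{conv}(B\cup\{p\})$ and $\operatorname{conv}(B\cup\{m\})$ are facets of nodes, and their hyperplanes differ from each other and from that of $F$. By Lemma 2 and induction, each contributes $2^{n-1}-1$ directions outside $\operatorname{lin}B$. The edge $ap$ is parallel to none of the three hyperplanes and contributes one more.

b) Take a face of $S^1$ with $2j$ vertices. Put $k=2j-1$, and use $k$ of its barycentric coordinates $\lambda_1,\dots,\lambda_k$. At each vertex $v$ of the triangulation in this face, set $\varphi_i(v)=1$ if $\lambda_i(v)\ge1/(2k)$ and $\varphi_i(v)=-1$ otherwise. Extend $\varphi$ affinely over the simplices.

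On the box $[0,1/k]^k$ we have $\varphi_i=-1$ where $\lambda_i=0$, and $\varphi_i=1$ where $\lambda_i=1/k$. By the Poincaré–Miranda theorem, $\varphi$ has a zero. Draw two vertices of a simplex containing this zero independently, with the barycentric coordinates of the zero as probabilities. On average their images differ in $k/2$ places. Hence at least $j$ barycentric coordinates vary along some edge in the face.

Put $N=n+1$. A direction along which at least $j$ coordinates vary is parallel to at most $\binom{N-j}{j}$ faces with $2j$ vertices. For $0\le j\le N/2$, the number of directions is therefore at least

$$\binom N{2j}\Big/\binom{N-j}j=\binom Nj\Big/\binom{2j}j\ge\binom Nj4^{-j}.$$

The largest of the $N+1$ terms in the expansion of $(1+\frac14)^N$ has $j\le N/2$, and the bound follows. ∎

The bounds of Theorem 2 are not claimed to be sharp. Freudenthal's triangulations [5] are arbitrarily fine and have only $2^n-1$ edge directions, so the base 3 does not extend to all triangulations. Whether it extends to all refining rules of Definition 1 remains open.
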